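\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}

\begin{document}

\title[The large deviation zone for sums and maxima]
{The large deviation zone of the joint limit theorem for sums and maxima of linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The normalized sum and maximum of a short memory linear process with regularly varying innovations of index $\alpha\in(0,2)$ have a joint limit law. We ask for which $s=o(n)$ this law gives the correct logarithmic asymptotics of the probability that the sum exceeds $s$ while the maximum stays bounded. For ARMA filters without zeros on the unit circle and innovations with two comparable tails, we find the asymptotics in terms of an extremal problem for sparse sequences. The limit law is correct exactly up to $s=n^{\sigma_*+o(1)}$, where $\sigma_*\in(0,1]$ depends only on the filter. This exponent can be arbitrarily small among nonnegative finite filters sharing one limit law. For coefficients asymptotic to $cj^{-d}$, $d>\max(1,1/\alpha)$, the zone ends at an explicit multiple of $\log n/\log\log n$.
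\end{abstract}

\maketitle

\section{Introduction}

The partial sums and partial maxima of an i.i.d.\ regularly varying sequence with index $\alpha\in(0,2)$ converge together, to a stable L\'evy process and the extremal process of its jumps (Chow and Teugels~\cite{CT}). Krizmani\'c~\cite{Kr} extended this to linear processes. His proof uses the fact that large innovations are far apart and pass through the filter one at a time. As a result, the limit depends on the filter only through three numbers.

In this paper we determine how far into the tail this description remains true. We consider a large sum without a large term, an event that depends on the sum and the maximum jointly. Under the limit law it requires many large innovations. For the linear process it can be cheaper to arrange them in groups whose peaks cancel, or to use a single innovation from the past.

Here is the setting. Let $(Z_i)_{i\in\mathbb Z}$ be i.i.d., with
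\begin{equation}\label{e:rv}
\Pr(|Z_1|>x)=x^{-\alpha}L(x),\qquad
\lim_{x\to\infty}\frac{\Pr(Z_1>x)}{\Pr(|Z_1|>x)}=p>0,
\end{equation}
where $\alpha\in(0,2)$ and $L$ is slowly varying. If $\alpha=1$, we assume that $Z_1$ is symmetric. Let $X_i=\sum_{j\ge0}\varphi_jZ_{i-j}$, where
\begin{equation}\label{e:coef}
\sum_{j\ge0}|\varphi_j|^\delta<\infty\ \text{ for some }\delta\in(0,\alpha)\cap(0,1],
\qquad \beta:=\sum_{j\ge0}\varphi_j>0 .
\end{equation}
These assumptions are in force throughout. Choose $a_n$ with $n\Pr(|Z_1|>a_n)\to1$. Put $b=\beta\E Z_1$ if $\alpha>1$ and $b=0$ otherwise, and define
\[
V_n(t)=\frac1{a_n}\sum_{i=1}^{\lfloor nt\rfloor}(X_i-b),\qquad
W_n(t)=\frac1{a_n}\bigvee_{i=1}^{\lfloor nt\rfloor}X_i .
\]

We recall the limit. Let $V$ be the stable L\'evy process that attracts the sums of the innovations under the corresponding centering. Its L\'evy measure is
\[
\mu(dx)=\big(p1_{\{x>0\}}+(1-p)1_{\{x<0\}}\big)\alpha|x|^{-\alpha-1}dx .
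\]
With $\varphi_\pm=\max_j\big((\pm\varphi_j)\vee0\big)$, let
\[
W(t)=\sup_{t'\le t}\big(\varphi_+(\Delta V(t'))^++\varphi_-(\Delta V(t'))^-\big).
\]
Theorem 3.1 of~\cite{Kr} states that $(V_n,W_n)$ converges in distribution to $(\beta V,W)$ in the weak $M_2$ topology, provided that
\begin{equation}\label{e:AT}
0\le\varphi_0+\dots+\varphi_j\le\beta\qquad\text{for all }j\ge0 .
\end{equation}
It builds on Davis and Resnick~\cite{DR}, Avram and Taqqu~\cite{AT}, and Basrak and Krizmani\'c~\cite{BK}. Our theorems do not need \eqref{e:AT}, but our main examples satisfy it.

Fix $y>0$ and set
\[
P_n(s)=\Pr\big(V_n(1)>sy,\ W_n(1)\le y\big),\qquad
P_\infty(s)=\Pr\big(\beta V(1)>sy,\ W(1)\le y\big).
\]
Our goal is to find all sequences $s_n\to\infty$, $s_n=o(n)$, for which
\begin{equation}\label{e:goal}
\log P_n(s_n)\sim\log P_\infty(s_n).
\end{equation}
Where \eqref{e:goal} fails, the limit theorem cannot hold with bounded relative error either.

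Large deviations of heavy-tailed linear processes and related sequences have mostly been studied in regimes governed by one large value. See Mikosch and Samorodnitsky~\cite{MS}, Hult and Samorodnitsky~\cite{HS}, Mikosch and Wintenberger~\cite{MW} and, for long memory, Wang and Samorodnitsky~\cite{WS}. A fixed number of large values is treated by Resnick and Roy~\cite{RR} for moving averages in sequence space, by Rhee, Blanchet and Zwart~\cite{RBZ} for random walks, and by Kerriou and M\"orters~\cite{KM} for truncated independent summands. Chakrabarty~\cite{Ch} also treats truncated independent summands when many of them contribute. Balan, Jakubowski and Louhichi~\cite{BJL} isolated the role of the innovations outside the observation window in the weak convergence of sums. In \eqref{e:goal} the number of large innovations tends to infinity and the bound on the maximum makes them interact. We know of no earlier asymptotics in this situation. Our treatment of the small innovations is the truncation method of Fuk and Nagaev~\cite{FN}.

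We will show that for $p<1$ and an ARMA filter without zeros on the unit circle,
\[
-\log P_n(s_n)\sim s_n\inf_{k\ge1}\frac{(k-1)\log n+\log s_n}{g(k)} .
\]
Here $g(k)$ is the supremum of the total output that $k$ inputs can produce when no output value exceeds $1$. The limit law accounts only for the term $k=1$. For example, if $X_i=Z_i-\frac12Z_{i-1}+\frac12Z_{i-2}$, then \eqref{e:goal} holds exactly when $s_n\le n^{2/3+o(1)}$, for every $\alpha$. For nonnegative filters in this class, \eqref{e:goal} holds in the whole range if $\beta\le2\varphi_+$. For any given $\beta>2\varphi_+$ it can fail at an arbitrarily small power of $n$. We also find the asymptotics when $\varphi_j\sim cj^{-d}$ with $c>0$ and $d>\max(1,1/\alpha)$.

Section~\ref{S:det} deals with the deterministic problem that defines $g$ and contains the examples. Section~\ref{S:ld} proves the asymptotics, first for ARMA filters and then for polynomially decaying ones.

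\section{Sparse inputs with bounded output}\label{S:det}

Sequences in this section are real and indexed by $\mathbb Z$, with $\varphi_j=0$ for $j<0$. Inequalities between them hold coordinatewise. We write $*$ for convolution, $\|z\|$ for the $\ell^1$ norm, $\|z\|_I$ for the $\ell^1$ norm on a set $I$, and $|z|_0$ for the number of nonzero entries. Put
\[
\Phi=\|\varphi\|,\qquad t_D=\sum_{j>D}|\varphi_j|,\qquad \gamma=\beta/\varphi_+ .
\]
The letters $c,C$ denote positive constants that may change from line to line. The total output of an input $z$ is $\sum_i(\varphi*z)_i=\beta\sum_iz_i$. Define
\begin{equation}\label{e:g}
g(k)=\sup\Big\{\beta\sum_iz_i:\ |z|_0\le k,\ \varphi*z\le1\Big\},\qquad k\ge1.
\end{equation}
In particular $g(1)=\gamma$. We will use the following condition.
\begin{itemize}
\item[(R)] $\varphi(\zeta):=\sum_j\varphi_j\zeta^j=B(\zeta)/A(\zeta)$ for real polynomials $A$ and $B$, where $A$ has no zeros in $|\zeta|\le1$ and $B$ has no zeros on $|\zeta|=1$.
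\end{itemize}
Finite order moving averages correspond to $A=1$. We identify polynomials with their coefficient sequences, and let $q\ge1$ bound both degrees. Under (R), Laurent expansion near the unit circle shows that $B$ and $\varphi$ have two-sided convolution inverses with geometrically decaying entries. Let $\psi$ be the inverse of $\varphi$.

\begin{lem}\label{l:g}
Assume {\rm(R)}. Then $\gamma k\le g(k)\le Ck$, so that
\[
v_*:=\sup_{k\ge2}\frac{g(k)-\gamma}{k-1}\in[\gamma,\infty),\qquad
\sigma_*:=\frac{\gamma}{v_*}\in(0,1].
\]
The function
\[
J(\sigma)=\inf_{k\ge1}\frac{k-1+\sigma}{g(k)},\qquad 0<\sigma\le1,
\]
is continuous and satisfies $\sigma/v_*\le J(\sigma)\le\sigma/\gamma$. Equality holds on the right if and only if $\sigma\le\sigma_*$.
\end{lem}

\begin{proof}
An input with $k$ entries $1/\varphi_+$, spaced more than $D$ apart, has output at most $1+t_D/\varphi_+$. Rescaling it and letting $D\to\infty$ gives $g(k)\ge\gamma k$.

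Next let $|z|_0\le k$, $x=\varphi*z\le1$ and $\sum_ix_i\ge0$. Use $x_i\le1$ at the sites lying $0,\dots,D$ steps after a point of the support of $z$. This gives
\[
\|x\|\le2\sum_ix_i^+\le2(D+1)k+2t_D\|z\|\le2(D+1)k+2t_D\|\psi\|\,\|x\| .
\]
Taking $D$ large, we obtain $\|x\|\le Ck$.

The function $J$ is an infimum of uniformly Lipschitz functions. Its lower bound follows from $g(k)\le v_*k$ and $k-1+\sigma\ge\sigma k$. Finally, $k=1$ attains the infimum exactly when $\sigma(g(k)-\gamma)\le(k-1)\gamma$ for all $k$.
\end{proof}

Cut a finite subset of $\mathbb Z$ wherever two consecutive points are more than $D$ apart, and call the pieces its \emph{$D$-clusters}. The next lemma applies \eqref{e:g} to each cluster separately. It allows a violation of the constraint that is small in $\ell^1$, which we repair by adding a few entries to the input.

\begin{lem}\label{l:cluster}
Assume {\rm(R)}. Let $u\ge0$ and $0\le v\le v_*$ satisfy $g(k)\le u+v(k-1)$ for all $k\ge1$. For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$ and $\varphi$, with the following property. If the support of $z$ has $K<\infty$ points and $N$ $D$-clusters, then
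\[
\beta\sum_iz_i\le(1+\eta)\big(uN+v(K-N)\big)
+C_\eta\big(\|(\varphi*z-1)^+\|+t_D\|z\|\big).
\]
\end{lem}

\begin{proof}
Assume $z\neq0$. Put $e=(\varphi*z-1)^+$ and $f=\psi*e$, and let $f'$ retain only the entries of $f$ with modulus above $\eta/\Phi$. Then $|f'|_0\le\Phi\|f\|/\eta$ and
\[
\varphi*(z-f')=\varphi*z-e+\varphi*(f-f')\le1+\eta .
\]
Apply \eqref{e:g} to $(z-f')/(1+\eta)$ with $k=K+|f'|_0$. Since $\|f'\|\le\|f\|\le\|\psi\|\|e\|$, we get
\begin{equation}\label{e:one}
\beta\sum_iz_i\le(1+\eta)\big(u+v(K-1)\big)+C_\eta\|(\varphi*z-1)^+\|.
\end{equation}

Now write $z=z^1+\dots+z^N$ according to the clusters. Let $U_j$ be the interval from the first point of the $j$th cluster to $D$ steps after its last point. These intervals are disjoint, and $\sum_j\|\varphi*z^j\|_{\mathbb Z\setminus U_j}\le t_D\|z\|$. Writing $\varphi*z^j=\varphi*z-\sum_{l\ne j}\varphi*z^l$ on $U_j$, we find
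\[
\sum_j\|(\varphi*z^j-1)^+\|\le\|(\varphi*z-1)^+\|+2t_D\|z\|.
\]
It remains to apply \eqref{e:one} to each $z^j$ and add.
\end{proof}

The maximum constrains the output only on $[1,n]$. Near the ends of this interval, very large inputs may cancel each other. The following lemma removes them.

\begin{lem}\label{l:boundary}
Assume {\rm(R)} and fix $H\ge1$. There are constants $s_0$ and $C$ such that the following holds for $s_0\le s\le n$. Suppose that the series $x=\varphi*z$ converge absolutely and that
\begin{gather}
x_i\le1\quad(1\le i\le n),\qquad \sum_{i=1}^nx_i\ge0,\notag\\
\sum_{i=1}^n1_{\{z_i\ne0\}}\le Hs,\qquad \sum_{i=1}^n\log^+|z_i|\le Hs\log s.\label{e:apriori}
\end{gather}
Then there is a sequence $z'$, supported in $\{1\le i\le n:z_i\neq0\}$, with
\[
\|z'\|\le Cs,\qquad \|(\varphi*z'-1)^+\|\le Cs^{2/3},\qquad
\beta\sum_iz'_i\ge\sum_{i=1}^nx_i-Cs^{2/3}.
\]
\end{lem}

\begin{proof}
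Put $\ell=\lceil s^{2/3}\rceil$ and $I_j=[j\ell+1,n-j\ell]$ for $0\le j\le5$. We have $A*x=B*z$.

Each of the intervals $(\ell,2\ell]$ and $(n-2\ell,n-\ell]$ contains $\lfloor\ell/q\rfloor$ disjoint blocks of $q$ consecutive integers. By \eqref{e:apriori}, each contains a block on which $|z_i|\le\exp(Cs^{1/3}\log s)$. Let $U=[i_1,i_2]$ be the interval that begins with the first of these two blocks and ends with the second.

The sequence $B*(z1_U)$ agrees with $A*x$ on $[i_1+q,i_2]$. On $[i_1,i_1+q-1]$ and $[i_2+1,i_2+q]$ it involves only entries from the two blocks, and elsewhere it vanishes. These two short intervals are at distance at least $\ell$ from $I_3$. Applying the inverse of $B$, we obtain for large $s$
\begin{equation}\label{e:b1}
\|z\|_{I_3}\le C\|x\|_{I_0}+C\exp(Cs^{1/3}\log s-c\ell)\le C\|x\|_{I_0}+1.
\end{equation}

Let $z^\circ=z1_{I_3}$ and $x^\circ=\varphi*z^\circ$. Then $A*(x-x^\circ)=0$ on $(3\ell+q,n-3\ell]$. Since $A$ has no zeros in the closed unit disc, solutions of this recurrence decay geometrically from their $q$ initial values. Those values are at most $\|x\|_{I_0}+\Phi\|z^\circ\|$ in modulus. Hence
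\begin{equation}\label{e:b2}
\|x-x^\circ\|_{I_4}\le Ce^{-c\ell}\big(\|x\|_{I_0}+1\big).
\end{equation}
As in the proof of Lemma~\ref{l:g},
\[
\tfrac12\|x\|_{I_0}\le\sum_{i\in I_0}x_i^+
\le8\ell+(D+1)Hs+t_D\|z^\circ\|+\|x-x^\circ\|_{I_4}.
\]
Insert \eqref{e:b1} and \eqref{e:b2}, and fix $D$ large. For large $s$ we conclude that $\|x\|_{I_0}\le Cs$. Therefore $\|z^\circ\|\le Cs$ and $\|x-x^\circ\|_{I_4}\le1$.

Choose $w\colon\mathbb Z\to[0,1]$ equal to $1$ on $I_5$ and to $0$ outside $I_4$, with Lipschitz constant $1/\ell$. Put $z'=wz^\circ$. Then
\[
\|\varphi*z'-wx\|\le\frac{\|z^\circ\|}{\ell}\sum_jj|\varphi_j|+\|x-x^\circ\|_{I_4}\le Cs^{1/3}.
\]
Since $x\le1$ on $I_0$, we have $wx\le1$ and $\sum_iw_ix_i\ge\sum_{i=1}^nx_i-10\ell$. The three assertions follow.
\end{proof}

We close the section by evaluating the exponent $\sigma_*$ in examples. The filters in (i)--(iii) satisfy \eqref{e:AT}.

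\begin{prop}\label{p:ex}
\begin{itemize}
\item[(i)] If $\varphi(\zeta)=1-\rho\zeta+\rho\zeta^2$ with $0<\rho\le1/2$, then {\rm(R)} holds and
\[
J(\sigma)=\min\Big\{\sigma,\frac{1+\sigma}{2+\rho}\Big\},\qquad \sigma_*=\frac1{1+\rho}.
\]
\item[(ii)] If {\rm(R)} holds, $\varphi\ge0$ and $\beta\le2\varphi_+$, then $\sigma_*=1$.
\item[(iii)] Fix any values $\beta>2\varphi_+>0$. Among the nonnegative finite filters with these values that satisfy {\rm(R)}, the infimum of $\sigma_*$ is $0$.
\item[(iv)] If $\varphi(\zeta)=1-\rho\zeta$ with $0<\rho<1$, then $J(\sigma)=\min\{\sigma/(1-\rho),1\}$ and $\sigma_*=1-\rho$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Both zeros have modulus $\rho^{-1/2}$, and $\beta=\gamma=1$. The input $(1,1+\rho)$ has output $(1,1,-\rho^2,\rho+\rho^2)$, so $g(2)\ge2+\rho$. It suffices to show that $g(k)\le(1+\rho/2)k$, for then no term with $k>2$ in $J$ is smaller than the term with $k=2$.

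Let $z$ have finite support $S$ and let $\varphi*z\le1$. Put $\lambda_i=0$ for $i\notin S$, and define backwards
\[
\lambda_i=1+\rho(\lambda_{i+1}-\lambda_{i+2}),\qquad i\in S.
\]
By induction $0\le\lambda_i\le2$. Hence $\sum_iz_i=\sum_i\lambda_i(\varphi*z)_i\le\sum_i\lambda_i$. On a maximal run $[i_1,i_2]\subset S$ of length $m$, the weights add up to
\[
m+\rho(\lambda_{i_1+1}-\lambda_{i_2+2})\le m+\rho\lambda_{i_1+1}.
\]
Now $\lambda_{i_2+1}=0$, $\lambda_{i_2}\le1$ and $\lambda_{i_2-1}\le3/2$. Thus $\lambda_{i_1+1}\le m/2$ for every $m$, which gives the bound.

(ii) Let $\varphi_{j_0}=\varphi_+$, $|z|_0\le k$ and $\varphi*z\le1$. Adding the constraints at the sites $i+j_0$ with $z_i>0$ gives
\[
k\ge\varphi_+\|z^+\|-(\beta-\varphi_+)\|z^-\|\ge\varphi_+\sum_iz_i .
\]
So $g(k)=\gamma k$.

(iii) By scaling, let $\varphi_+=1$ and $\beta>2$. Take $m\ge3$ with $h=(\beta-1)/m\le1/2$. For $\tau\in[0,1]$ put
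\[
E_\tau(\zeta)=\sum_{i=0}^{m-1}\zeta^{2^i}+\tau(\zeta-\zeta^2),\qquad
\varphi=1+hE_\tau,\qquad z=\frac{hE_\tau-1}{8h^2}.
\]
This filter is nonnegative and has the prescribed $\beta$ and $\varphi_+$. The coefficients of $E_\tau$ lie in $[0,2]$, and an integer has at most two ordered representations as a sum of two powers of $2$. Hence all coefficients of the product $\varphi z=(E_\tau^2-h^{-2})/8$ are at most $1$. Evaluating at $\zeta=1$ gives
\[
g(m+1)\ge\frac{m^2}{8}\big(1-(\beta-1)^{-2}\big).
\]
Thus $v_*\to\infty$ as $m\to\infty$, while $\gamma=\beta$ is fixed.

It remains to choose $\tau$ so that (R) holds. If $\varphi(\zeta)=0$ and $|\zeta|=1$, then $\zeta\ne1$ and $(1+hE_0(\zeta))(\zeta^{-1}-\zeta^{-2})$ is real. The imaginary part of this expression is a nonzero trigonometric polynomial, because its top frequency $2^{m-1}-1$ exceeds $2$. So only finitely many $\zeta$ are possible, and each determines $\tau$. Any other $\tau$ will do.

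(iv) The constraint is $z_i\le1+\rho z_{i-1}$. The $j$th entry of a run of nonzero entries is therefore at most $(1-\rho^j)/(1-\rho)$, and these bounds can be attained together. Hence $g(k)=\sum_{j=1}^k(1-\rho^j)$. The claim follows from $g(k)\le(1-\rho)+(k-1)$ and $g(k)/k\to1$.
\end{proof}

\section{Large deviation theorems}\label{S:ld}

Throughout this section \eqref{e:rv} and \eqref{e:coef} hold, $Z_1$ is symmetric if $\alpha=1$, $y>0$ is fixed, and
\[
s=s_n\to\infty,\qquad s_n/n\to0,\qquad \sigma_n:=\log s_n/\log n .
\]

\begin{thm}\label{t:arma}
Suppose that $0<p<1$ and that {\rm(R)} holds. Then
\begin{equation}\label{e:main}
-\log P_n(s_n)\sim J(\sigma_n)\,s_n\log n
=s_n\inf_{k\ge1}\frac{(k-1)\log n+\log s_n}{g(k)} .
\end{equation}
Relation \eqref{e:goal} holds if and only if $\limsup_n\sigma_n\le\sigma_*$.
\end{thm}

\begin{thm}\label{t:poly}
Suppose that $\varphi_j\sim c_0j^{-d}$, where $c_0>0$ and $d>\max(1,1/\alpha)$. Put $\theta=\alpha(d-1)$. Then
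\begin{equation}\label{e:poly}
-\log P_n(s_n)\sim\min\Big\{\frac{s_n\log s_n}{\gamma},\ \alpha d\log s_n+(\theta\wedge1)\log\frac n{s_n}\Big\}.
\end{equation}
Relation \eqref{e:goal} holds if and only if
\[
\limsup_{n\to\infty}\frac{s_n\log\log n}{\log n}\le\gamma\,(\theta\wedge1).
\]
\end{thm}

The proofs use three lemmas. The first is a one-sided form of a classical estimate for infinitely divisible laws with bounded jumps (Sato~\cite{Sa}, Section 26).

\begin{lem}\label{l:limit}
As $s\to\infty$, $-\log P_\infty(s)\sim\gamma^{-1}s\log s$.
\end{lem}

\begin{proof}
Condition on $\{W(1)\le y\}$, which has positive probability. Then $U=\beta V(1)/y$ is infinitely divisible. Its L\'evy measure is carried by $(-\infty,\gamma]$ and charges every interval $(\gamma-\eta,\gamma]$. Hence $\log\E e^{\lambda U}\le C\lambda^2e^{\gamma\lambda}$ for $\lambda\ge1$. Markov's inequality with $\lambda=(1-\eta)\gamma^{-1}\log s$ gives
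\[
\log P_\infty(s)\le-(1-\eta)\gamma^{-1}s\log s+o(s).
\]
Conversely, require exactly $m=\lceil(1+\eta)s/(\gamma-\eta)\rceil$ jumps in $(\gamma-\eta,\gamma]$, and require the independent remainder of $U$ to exceed $-\eta s$. This has probability $\exp(-(1+o(1))m\log m)$. Let $\eta\downarrow0$.
\end{proof}

We now normalize the innovations. Put
\[
\xi_i=\frac{Z_i-b/\beta}{ya_n-b},\qquad Y=\varphi*\xi,\qquad
E_n=\Big\{\sum_{i=1}^nY_i>s,\ \max_{1\le i\le n}Y_i\le1\Big\}.
\]
The event defining $P_n(s)$ is $E_n$ with $s$ replaced by $sya_n/(ya_n-b)\sim s$. Such a replacement does not affect the asymptotics of the right-hand sides of \eqref{e:main} and \eqref{e:poly}. It therefore suffices to estimate $\Pr(E_n)$.

We have $n\Pr(\xi_1\in\cdot)\to y^{-\alpha}\mu$ vaguely. For fixed $\varepsilon>0$ and $\kappa\in(0,\alpha)$, Karamata's theorem~\cite{BGT} gives
\begin{equation}\label{e:kar}
\big|\E[\xi_1;|\xi_1|\le\varepsilon]\big|+\E[\xi_1^2;|\xi_1|\le\varepsilon]
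+\E[|\xi_1|^\kappa;|\xi_1|>\varepsilon]=O(1/n).
\end{equation}
For the first term we use symmetry if $\alpha=1$ and $\E\xi_1=0$ if $\alpha>1$. Given $\varepsilon$, we call $\xi_i$ \emph{large} if $|\xi_i|>\varepsilon$ and \emph{small} otherwise.

\begin{lem}\label{l:small}
Fix $\varepsilon\in(0,1)$. The following statements hold for large $n$.
\begin{itemize}
\item[(i)] Put $z_i=\xi_i1_{\{|\xi_i|>\varepsilon\}}/(1+\varepsilon\Phi)$ and $s_\varepsilon=s(1-\sqrt\varepsilon)/(1+\varepsilon\Phi)$. Outside an event of probability at most $\exp(-s\log s/(3\Phi\sqrt\varepsilon))$, the event $E_n$ implies
\begin{equation}\label{e:big}
(\varphi*z)_i\le1\quad(1\le i\le n),\qquad \sum_{i=1}^n(\varphi*z)_i\ge s_\varepsilon .
\end{equation}
\item[(ii)] There is $c>0$ with the following property. For $S\subset(-2n,n]$ let $Y^S=\varphi*(\xi1_{\mathbb Z\setminus S})$. Let $G_S$ be the event that $\xi_l$ is small for all $l\in(-2n,n]\setminus S$ and that
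\[
\max_{1\le i\le n}|Y^S_i|\le\varepsilon(\Phi+1),\qquad \Big|\sum_{i=1}^nY_i^S\Big|\le1/c .
\]
Then $G_S$ is independent of $(\xi_l)_{l\in S}$, and $\Pr(G_S)\ge c$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The small innovations contribute at most $\varepsilon\Phi$ in modulus to each $Y_i$. Their contribution to the sum is $T=\sum_j\varphi_jT_j$, where $T_j=\sum_{i=1}^n\xi_{i-j}1_{\{|\xi_{i-j}|\le\varepsilon\}}$. By convexity and \eqref{e:kar}, for $\lambda\ge1$,
\[
\E e^{\lambda T/\Phi}\le\max_\pm\E e^{\pm\lambda T_0}\le\exp(C\lambda^2e^{\lambda\varepsilon}).
\]
Take $\lambda=\log s/(2\varepsilon)$ and apply Markov's inequality to $\{T>\sqrt\varepsilon s\}$.

(ii) The first requirement has probability at least $(1-C/n)^{3n}$. Condition on it. The large innovations outside $S$ then have indices at most $-2n$. By \eqref{e:kar}, their total absolute contribution to the sites $1,\dots,n$ has $\delta$th moment at most $C\sum_{j>2n}|\varphi_j|^\delta$, which tends to $0$.

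The small innovations contribute at most $\varepsilon\Phi$ in modulus at each site. Their contribution to the sum is a linear combination of independent variables with means and variances $O(1/n)$. Its coefficients are bounded by $\Phi$ and have absolute sum at most $n\Phi$. So it has bounded mean and variance, uniformly in $S$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{lem}\label{l:plant}
Let $\bar z$ be a fixed sequence with $|\bar z|_0=k<\infty$, $\varphi*\bar z\le1$ and $G:=\beta\sum_i\bar z_i>0$. Suppose that $p<1$ or $\bar z\ge0$. Then
\[
-\log\Pr(E_n)\le(1+o(1))\,\frac sG\big((k-1)\log n+\log s\big).
\]
\end{lem}

\begin{proof}
Shift $\bar z$ so that its support $S_0$ starts at $0$, and fix $\eta\in(0,1/2)$. Put $\rho_D=\sum_{i\ge D}|(\varphi*\bar z)_i|$. Choose $D>\max S_0$ large and $\varepsilon$ small, so that $4\varepsilon<\min_{l\in S_0}|\bar z_l|$ and
\[
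(1-\eta)(1+\rho_D)+\varepsilon(2\Phi+1)\le1,\qquad
(1-\eta)(G-\rho_D)-k\varepsilon\Phi\ge(1-2\eta)G .
\]
Let $m=\lceil(1+\eta)s/((1-2\eta)G)\rceil$, which is $o(n)$. Choose a set $\mathcal T$ of $m$ multiples of $D$ in $[1,n/2]$, and put $S=\mathcal T+S_0$. Consider the event
\[
G_S\cap\big\{|\xi_{t+l}-(1-\eta)\bar z_l|\le\varepsilon\ \text{ for all }t\in\mathcal T,\ l\in S_0\big\}.
\]
On this event $Y_i\le1$ for $1\le i\le n$, and $\sum_{i=1}^nY_i\ge m(1-2\eta)G-1/c>s$ for large $n$. Its probability is at least $c(c/n)^{km}$. Different sets $\mathcal T$ give disjoint events, since $S$ is exactly the set of large innovations in $(-2n,n]$. There are at least $(n/(3Dm))^m$ choices of $\mathcal T$. Thus
\[
-\log\Pr(E_n)\le m\big((k-1)\log n+\log m+O(1)\big),
\]
and we let $\eta\downarrow0$.
\end{proof}

\begin{rem}
This construction explains \eqref{e:main}. When about $s$ clusters are needed, a cluster of $k$ large innovations costs $(k-1)\log n+\log s$ in the exponent and yields up to $g(k)$. Isolated innovations are best when $\log s$ is small compared with $\log n$. As $s$ grows, clusters with $g(k)>kg(1)$ become competitive. The proof below shows that under (R) there is no cheaper mechanism.
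\end{rem}

\begin{proof}[Proof of Theorem~\ref{t:arma}]
Passing to subsequences, we may assume that $\sigma_n\to\sigma\in[0,1]$. Write $J_n=J(\sigma_n)$.

If $\sigma=0$, then $J_n=\sigma_n/\gamma$ for large $n$, and we apply Lemma~\ref{l:plant} with the single entry $1/\varphi_+$. If $\sigma>0$, we apply it for each $k$ to almost optimal sequences in \eqref{e:g}, and use the continuity of $J$. In both cases
\[
-\log\Pr(E_n)\le(1+o(1))J_ns\log n .
\]

For the opposite inequality, note that by Lemma~\ref{l:g}
\begin{equation}\label{e:order}
v_*^{-1}s\log s\le J_ns\log n\le\gamma^{-1}s\log s .
\end{equation}
We may therefore discard events of probability at most $\exp(-2\gamma^{-1}s\log s)$. Fix $\eta\in(0,1/4)$. Choose $\varepsilon$ so small that $s_\varepsilon\ge(1-\eta)s$ and that the exceptional event of Lemma~\ref{l:small}(i) can be discarded. Let $z$ be as in that lemma.

The probability of at least $k$ large innovations in $[1,n]$ is at most $C^k/k!$. Also, \eqref{e:kar} gives
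\[
\E\exp\Big(\frac\alpha2\sum_{i=1}^n\log^+|\xi_i|\Big)\le(1+C/n)^n\le e^C .
\]
So for $H$ large enough we can discard the event that \eqref{e:apriori} fails. On the remaining part of $E_n$, Lemma~\ref{l:boundary} provides a sequence $z'$.

Put $u=\sigma_n/J_n$ and $v=\min(1/J_n,v_*)$. The inequality $g(k)\le u+(k-1)/J_n$ holds by the definition of $J$. The inequality $g(k)\le u+v_*(k-1)$ holds because $u\ge\gamma$. Hence Lemma~\ref{l:cluster} applies to $z'$ with these $u$ and $v$. If the support of $z'$ has $K$ points and $N$ $D$-clusters, we get
\[
(1-\eta)s-Cs^{2/3}\le(1+\eta)\big(uN+v(K-N)\big)+CC_\eta\big(s^{2/3}+t_Ds\big).
\]
The constants do not depend on $D$ or $n$. Fix $D$ large. For large $n$ it follows that $uN+v(K-N)\ge(1-4\eta)s$, and so
\begin{equation}\label{e:KN}
K-N+\sigma_nN\ge(1-4\eta)J_ns,\qquad N\le K\le Hs .
\end{equation}
Thus $[1,n]$ contains a set of $K$ indices of large innovations, with $N$ $D$-clusters, for which \eqref{e:KN} holds.

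Such a set is determined by the first points of its clusters, together with the distance from each point to the next one in its cluster, or a stop symbol. So there are at most $(D+1)^Kn^N/N!$ such sets. Each consists of large innovations with probability at most $(C/n)^K$. Since $N!\ge s^Ne^{-s}$, the total probability for given $K$ and $N$ is at most
\[
e^{O(s)}n^{-(K-N)}s^{-N}\le\exp\big(-(1-4\eta)J_ns\log n+O(s)\big).
\]
There are $O(s^2)$ pairs $(K,N)$. In view of \eqref{e:order}, letting $\eta\downarrow0$ proves \eqref{e:main}.

By Lemma~\ref{l:limit}, the ratio of the two logarithms in \eqref{e:goal} is asymptotic to $\gamma J(\sigma_n)/\sigma_n$. By Lemma~\ref{l:g}, this tends to $1$ exactly when $\limsup_n\sigma_n\le\sigma_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:poly}]
Put $\Lambda_n=\alpha d\log s+(\theta\wedge1)\log(n/s)$. This is of order $\log n$, so factors $n^{o(1)}$ in front of $e^{-\Lambda_n}$ do not matter. Again assume that $\sigma_n\to\sigma$. Potter's bounds~\cite{BGT} give, uniformly for $1\le h\le n^C$,
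\begin{equation}\label{e:potter}
\Pr(h\le\xi_1\le2h)=n^{-1+o(1)}h^{-\alpha},\qquad
\Pr(|\xi_1|\ge h)=n^{-1+o(1)}h^{-\alpha}.
\end{equation}

\emph{Lower bound for $\Pr(E_n)$.} Lemma~\ref{l:plant} with $k=1$ gives the first term of the minimum. For the second, let $m=n$ if $\theta\le1$ and $m=\lceil Hs\rceil$ if $\theta>1$. Put $h=C_1sm^{d-1}$. Choose first $C_1$ and then $H$ large. For large $n$, if $m\le l<2m$ and $h\le\xi_{-l}\le2h$, then
\[
0\le\varphi_{i+l}\xi_{-l}\le\tfrac12\quad(i\ge1),\qquad
\sum_{i=1}^n\varphi_{i+l}\xi_{-l}\ge2s .
\]
Take $\varepsilon(\Phi+1)\le1/2$. The $m$ events $G_{\{-l\}}\cap\{h\le\xi_{-l}\le2h\}$ are disjoint and contained in $E_n$. Hence
\[
\Pr(E_n)\ge n^{-1+o(1)}s^{-\alpha}m^{1-\theta}=n^{o(1)}e^{-\Lambda_n}.
\]

\emph{The contribution of the past.} Fix a small $\varepsilon$, and let $z$ be as in Lemma~\ref{l:small}(i). For $0\le m<n$ put
\[
R(m)=\sum_{l\ge0}w_l|z_{-l}|,\qquad w_l=\sum_{m<i\le n}|\varphi_{i+l}| .
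\]
This bounds the absolute contribution of $(z_l)_{l\le0}$ to the sites in $(m,n]$. We have $w_l\le C(m+1+l)^{1-d}$ for $l\le n$, and $w_l\le Cnl^{-d}$ for $l>n$.

Take $\kappa\in(1/d,\alpha)$. If $\kappa\le1$, subadditivity and \eqref{e:kar} give $\E R(m)^\kappa\le Cn^{-1}\sum_lw_l^\kappa$. If $\kappa>1$, we use the inequality $\E|\sum U_l|^\kappa\le2\sum\E|U_l|^\kappa$ for independent centered variables~\cite{vBE}. Centering adds the term $C(n^{-1}\sum_lw_l)^\kappa$. By H\"older's inequality on $l\le n$, this term is at most $Cn^{-1}\sum_lw_l^\kappa+Cn^{-\kappa(d-1)}$. In both cases
\[
\E R(m)^\kappa\le\frac{C\log n}{n}\max\big\{(m+1)^{1-\kappa(d-1)},\,n^{1-\kappa(d-1)}\big\}.
\]
Apply Markov's inequality and let $\kappa\uparrow\alpha$. Uniformly in $m$ and $1\le t\le n^d$,
\begin{equation}\label{e:past}
\Pr(R(m)\ge t)\le n^{o(1)}\,t^{-\alpha}(m+1)^{-\theta}\Big(\frac{m+1}n\Big)^{\theta\wedge1}.
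\end{equation}

\emph{Separated innovations.} Let $\tilde z=z1_{[1,n]}$, $K=|\tilde z|_0$ and $R=R(0)$. Let $\varphi_{j_0}=\varphi_+$ and fix $D\ge j_0$. Let $F$ be the event that the large innovations in $[1,n]$ are more than $D$ apart and that none of them lies in $(n-D,n]$. Then $\Pr(F^c)=O(1/n)$.

Suppose that $F$ and \eqref{e:big} hold. Adding the constraints at the sites $i+j_0$ with $\tilde z_i>0$ gives the first inequality below, and the bound on the sum gives the second:
\begin{align*}
\beta\|\tilde z^+\|&\le\gamma\big(K+R+t_D\|\tilde z\|\big),\\
s_\varepsilon+\beta\|\tilde z^-\|&\le\beta\|\tilde z^+\|+R+t_D\|\tilde z\| .
\end{align*}
For large $D$ they imply, with $C$ depending only on $\varphi$,
\begin{equation}\label{e:sep}
\|\tilde z\|\le C(K+R),\qquad s_\varepsilon\le(\gamma+Ct_D)K+CR .
\end{equation}
Use $\Pr(K\ge k)\le C^k/k!$, and \eqref{e:past} with $m=0$ and $t=1$. Given $\eta>0$, a suitable choice of $\varepsilon$ and $D$ yields, for large $n$,
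\[
\Pr(E_n)\le\exp\big(-(1-\eta)\gamma^{-1}s\log s\big)+n^{-(\theta\wedge1)+o(1)} .
\]
This proves \eqref{e:poly} when $\sigma=0$, since then $\Lambda_n\sim(\theta\wedge1)\log n$.

\emph{The case $\sigma>0$.} Now the minimum in \eqref{e:poly} is $\Lambda_n$. Take $\varepsilon$ with $s_\varepsilon\ge s/2$. The exceptional event of Lemma~\ref{l:small}(i) and the event $\{K>\log n\}$ have probabilities smaller than every power of $n$, and we discard them.

Put $m=\lfloor s/(8\log n)\rfloor$. At most $s/4$ sites lie in $[1,m]$ or $0,\dots,m$ steps after a point of the support of $\tilde z$. Each of them contributes at most $1$ to the sum in \eqref{e:big}. Therefore
\[
s/4\le R(m)+t_m\|\tilde z\| .
\]
By \eqref{e:past} and $\alpha+\theta=\alpha d$, the event $\{R(m)\ge s/8\}$ has probability at most $n^{o(1)}e^{-\Lambda_n}$. Outside it, $\|\tilde z\|\ge h:=csm^{d-1}=s^dn^{o(1)}$. There are two cases.

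If $F$ occurs, then \eqref{e:sep} gives $R\ge ch$. By \eqref{e:past}, this has probability at most $n^{-(\theta\wedge1)+o(1)}s^{-\alpha d}$.

If $F$ fails, we use that $|\xi_i|\ge h/\log n$ for some $i\in[1,n]$. Given this inequality for a fixed $i\le n-D$, the conditional probability of $F^c$ is still $O(1/n)$. Summing over $i$, we bound the probability of this case by $C\Pr(|\xi_1|\ge h/\log n)$. By \eqref{e:potter}, this is $n^{-1+o(1)}s^{-\alpha d}$.

Both bounds are at most $n^{o(1)}e^{-\Lambda_n}$, which proves \eqref{e:poly}.

Finally, by Lemma~\ref{l:limit}, relation \eqref{e:goal} is equivalent to $\limsup_n s\log s/\Lambda_n\le\gamma$. Either this condition or the one in the theorem forces $s=O(\log n)$, and then $\Lambda_n\sim(\theta\wedge1)\log n$. Since $s\log s$ is increasing and is asymptotic to $c\log n$ at $s=c\log n/\log\log n$, the two conditions are equivalent.
\end{proof}

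\begin{rem}
Geometric decay of the coefficients is not enough for a zone of polynomial size. Let $\varphi_0=1$, and let $\varphi_j=\exp(-2^k)$ for $2^k\le j<2^{k+1}$. This filter is positive and nonincreasing, and $\varphi_j\le e^{-j/2}$. Choose $k$ with $8s\le2^k<16s$, and let the innovation $\xi_{1-2^k}$ lie between $\frac14\exp(2^k)$ and $\frac12\exp(2^k)$. It contributes at most $1/2$ to each $Y_i$, $i\ge1$, and at least $2s$ to the sum. Lemma~\ref{l:small}(ii) and Potter's bounds give $\Pr(E_n)\ge cn^{-1}e^{-32s}$. Hence \eqref{e:goal} fails whenever $s\log s/\log n\to\infty$.

The absence of zeros on the unit circle is used in Lemmas~\ref{l:g}--\ref{l:boundary}. For filters with such zeros, Lemma~\ref{l:plant} still bounds $P_n$ from below, but we do not claim a matching upper bound.
\end{rem}

\end{document}
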